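# On the Nonconvergence of Cyclic Fictitious Play with Any Number of Players

Claude

*Autonomous unpublished manuscript*

We study continuous time fictitious play in finite games with any number of players, with pure best responses and finitely many switches in bounded time. For Lebesgue almost all games, the initial conditions from which play is eventually cyclic and converges to a given equilibrium have measure zero, unless the equilibrium is pure or has support 2×2. If the support is 3×3, 3×2×2 or 2×2×2×2, there is no such initial condition at all. If it is 2×2×2, no play converges to the equilibrium, cyclic or not.

**1. Introduction.** In fictitious play (Brown 1951), each player responds optimally to the empirical frequencies of the others' past choices. The frequencies approach equilibrium in two-person zero-sum games (Robinson 1951) and in nondegenerate 2×2 games (Miyasawa 1961). They fail to do so in the 3×3 game of Shapley (1964) and the 2×2×2 game of Jordan (1993).

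Krishna and Sjöström (1998), henceforth KS, argued that failure is typical. Their theorem concerns almost all two-player games. It says that if continuous time fictitious play (CFP) follows one cycle of pure strategies and converges from an open set of initial conditions, then each player uses at most two strategies in the limit. It does not cover three or more players, exceptional initial conditions, or noncyclic play.

Our Theorem 1 removes the first restriction entirely, and the other two for small supports. Let $d$ be the dimension of the face spanned by the support of an equilibrium. In almost all games with any number of players, eventually cyclic convergence to an equilibrium with $d\ge3$ occurs only from a set of measure zero. For $d=3$ or $4$, which includes the 3×3 case, it never occurs. For $d=3$ the assumption of cyclic play can be dropped.

The proof does not use the theorem of KS. Their argument rests on a count of unit eigenvalues (their Lemma 3), and §9 exhibits a cycle for which that count is incorrect. The same lemma is the source of their claim that the exceptional games lie in a *closed* null set. Our exceptional set lies in a countable union of proper algebraic sets, and we make no claim about its closure.

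The closest later work is that of Biggar and Papadimitriou (2026). For any number of players, they show that a cycle has a dominant eigenvalue greater than one if it is followed from an open set *on which all normalized trajectories have the same limit set*. They remark that this extends the result of KS. The italicized hypothesis, however, excludes cycles whose eigenvalues all have modulus one. These are the cycles along which an open set can converge, and ruling them out is our main task. Their dynamics also accumulates realized payoffs, which with three or more players generally differs from the process with independent beliefs studied here.

In the opposite direction, van Strien and Sparrow (2011) found an open set of 3×3 games with cyclic orbits that reach the completely mixed equilibrium in finite time, after infinitely many switches. By Theorem 1, in almost all 3×3 games this is the only way for a cycle of pure strategies to lead there.

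We take the linear return map of a cycle, and the fact that it preserves volume, from Rosenmüller (1971) and KS. The observation that switches are improvements is due to Monderer and Sela (1997). Other borrowed ideas are credited where they are used.

**2. Fictitious play.** A game $G$ has players $a=1,\dots,N$, finite strategy sets $I_a$, and payoffs $U_a$, extended multilinearly to $\Delta=\prod_a\Delta(I_a)$. A pure profile $s$, with components $s(a)$, is identified with a vertex of $\Delta$.

DEFINITION 1. A continuous path $x:[1,\infty)\to\Delta$ is a *CFP* if there are times $1=t_0<t_1<\cdots$, finite in number or tending to infinity, such that on each of the resulting intervals
$$\dot x(t)=\frac{s-x(t)}{t}$$
for a fixed pure profile $s$, each $s(a)$ being a best response to $x_{-a}(t)$.

The intervals are called *runs*, and consecutive runs have different profiles. Ties may be broken in any way, and several players may switch at once. A CFP is *eventually cyclic* if its sequence of profiles is infinite and eventually periodic. The run-lengths need not repeat.

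EXAMPLE 1. *Jordan's game.* Three players, indexed modulo 3, choose 0 or 1. Player $a$ receives 1 if his choice differs from that of player $a-1$, and 0 otherwise. The advantage of strategy 1 over strategy 0 is thus $(-1)^{s(a-1)}$. We shall use this game to show that certain rational functions of the payoffs are not identically zero.

**3. The main result.** For a Nash equilibrium $x^*$ put
$$d(x^*)=\sum_a(\#\operatorname{supp}x_a^*-1).$$

THEOREM 1. *Fix the players and their strategy sets. There is a set $\Gamma_0$ of games, contained in a countable union of proper algebraic sets and hence of Lebesgue measure zero, with the following property. Let $G\notin\Gamma_0$, and let $x^*$ be an equilibrium of $G$ with $d(x^*)\ge3$.*

(a) *The initial conditions from which some eventually cyclic CFP converges to $x^*$ form a set of measure zero in $\Delta$.*

(b) *If $d(x^*)\le4$, no eventually cyclic CFP converges to $x^*$.*

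(c) *If $d(x^*)=3$, no CFP converges to $x^*$.*

Describe a support by listing its sizes for the players who mix. Outside $\Gamma_0$, an equilibrium with $d\le2$ is pure or 2×2, one with $d=3$ is 2×2×2, and one with $d=4$ is 3×3, 3×2×2 or 2×2×2×2. The game itself may be of any size.

**3.1. An outline of the proof.**

*Step 1: Linearization (§§4–5).* A cycle determines a linear map $M$ of determinant one in dimension $d-1$. If a single CFP converges along the cycle, the linearized system has a closed orbit, and $M$ has eigenvalue one. If a set of positive measure converges, every eigenvalue has modulus one, so that $\operatorname{tr}M=\operatorname{tr}M^{-1}$.

*Step 2: The trace identity (§§6–7).* Suppose that $d\ge4$ and that this identity holds for all payoffs. We merge strategies and compute a residue, which gives conditions on much smaller games. These force the cycle to consist of 2×2 loops joined at corners. Such a cycle generically has no closed orbit.

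In §8 we combine the two steps and add a planar argument for (c).

**4. The return map.** Fix an equilibrium $x^*$ with $d=d(x^*)\ge3$. Number the mixing players $1,\dots,m$, let $S_a$ be their supports, and put $S=\prod_aS_a$. The other players are held at their equilibrium strategies. Let $V_a\subset\mathbb R^{S_a}$ consist of the vectors with sum zero. Then $V=\bigoplus_aV_a$ has dimension $d$.

Define the payoff differences $\Psi(x)\in V^*$ by
$$\langle\Psi(x),j-i\rangle=U_a(j,x_{-a})-U_a(i,x_{-a}),\qquad i,j\in S_a.$$
Thus $\Psi(x^*)=0$. Let $L:V\to V^*$ be the derivative of $\Psi$ at $x^*$ along $V$. Its diagonal blocks $V_a\to V_a^*$ vanish.

The equilibrium is *regular* if $L$ is invertible and only strategies in the support are best responses to $x^*$. This forces $m\ge2$, and $\#S_1=\#S_2$ when $m=2$. We assume these two conditions throughout. In almost every game all equilibria are regular (Harsanyi 1973; van Damme 1991, Chapter 2). The remaining games form a semialgebraic null set, so they lie in a proper algebraic set.

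**Linear games.** A *linear game* is a map $v:S\to V^*$ with components
$$v_a(s)=\sum_{b\ne a}\lambda_{ab}(s(b)),\qquad \lambda_{ab}:S_b\to V_a^*. \tag{1}$$
Its linear part $L$ is defined by $v(s')-v(s)=L(s'-s)$. Linear games form a vector space $\mathcal A$. The *linearization* of $G$ at $x^*$ is $v(s)=L(s-x^*)$. Conversely, every $v\in\mathcal A$ with invertible linear part has this form for a unique $x^*$ in the affine hull of $S$, and $x^*$ depends rationally on $v$.

LEMMA 1. *Let $R$ be a rational function on $\mathcal A$ that is not identically zero. The games having a regular equilibrium with support $S$, at whose linearization $R$ is zero or undefined, lie in a proper algebraic set.*

PROOF. Let $l$ be the dimension of the space of maps $L$ with zero diagonal blocks. The offending pairs $(x^*,L)$ form a semialgebraic set of dimension less than $d+l$. For a given pair, requiring $\Psi$ to vanish at $x^*$ with derivative $L$ imposes $d+l$ linear conditions on $G$. They are independent, because every linear game is realized by pairwise additive payoffs. The offending games therefore form a semialgebraic set of positive codimension. □

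**Walks.** An *edge* joins two profiles $s,s'\in S$ that differ for exactly one player. Its *gain*, in the direction from $s$ to $s'$, is
$$\langle v(s),s'-s\rangle=\langle v(s'),s'-s\rangle .$$
A *walk* is a closed sequence $s_1,\dots,s_K,s_{K+1}=s_1$ of profiles joined by edges. Step $k$ has mover $a_k$, direction $\xi_k=s_{k+1}-s_k$, and gain $g_k$. The *net flow* on an oriented edge is the number of forward traversals minus the number of backward ones.

A walk is *coherent* if it uses every strategy of every $S_a$ and some linear game makes all $g_k$ positive. A coherent walk traverses no edge in both directions. So it uses an edge exactly when the net flow there is nonzero.

For any walk, and any $v$ with nonzero gains, define maps of $V^*$ by
$$T_ku=u+\frac{\langle u,\xi_k\rangle}{g_k}L\xi_k,\qquad D=T_K\cdots T_1. \tag{2}$$
Since $\langle L\xi_k,\xi_k\rangle=0$, the map $T_k$ has determinant one. Its inverse is obtained by changing the sign in (2), or by reversing the step. Also $T_kv(s_k)=v(s_{k+1})$. Hence $D$ induces a map $M$ of determinant one on $V^*/\mathbb Rv(s_1)$. Changing the starting point conjugates $D$ and $M$. Put
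$$\Phi=\operatorname{tr}D-\operatorname{tr}D^{-1}=\operatorname{tr}M-\operatorname{tr}M^{-1}.$$
For a fixed walk, $\Phi$ is a rational function on $\mathcal A$.

Let $P_k$ be the projection onto $\xi_k^\perp$ along $v(s_k)$. As $T_ku-P_ku$ is a multiple of $v(s_{k+1})$, the restriction of $P_K\cdots P_1$ to $\xi_K^\perp$ is conjugate to $M$.

A *closed orbit* consists of $u_0,\dots,u_K\in V^*$ and numbers $n_k\ge0$ with
$$u_k-u_{k-1}=n_kv(s_k),\qquad\langle u_k,\xi_k\rangle=0,\qquad u_K=u_0,\qquad\sum_kn_k=1. \tag{3}$$
Then $u_k=P_ku_{k-1}$. No $u_k$ is zero, since otherwise all $u_k$ and all $n_k$ would vanish. Thus a closed orbit implies $\det(I-M)=0$. When $L$ is invertible, summing (3) also gives $\sum_kn_ks_k=x^*$.

**5. Convergent cycles.** Suppose a CFP converges to a regular equilibrium $x^*$ whose linearization has nonzero gains. Every strategy played at arbitrarily late times is a best response to $x^*$, so play eventually lies in $S$. Every strategy in the support is played at arbitrarily late times, since its frequency would otherwise tend to zero.

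Put $u(t)=t\Psi(x(t))$. Then $u(t)=o(t)$, and during late runs at $s$,
$$\dot u=\Psi(x)+\Psi'(x)(s-x)=v(s)+o(1). \tag{4}$$

If play is eventually cyclic, turn its cycle into a walk by ordering any simultaneous switches and inserting runs of length zero.

LEMMA 2. *The resulting walk has a closed orbit. If at most three players switch at once, the orders can be chosen to make it coherent. This is always the case when $d\le4$.*

PROOF. Let $u_k(r)$ be the value of $u$ at step $k$ of round $r$, and let $u_0(r)$ be its value at the start of that round. Let $n_k(r)$ be the run-lengths. Sum each of these over the first $R$ rounds and divide by the total duration of those rounds, obtaining $\bar u_k$ and $\bar n_k$.

We have $\langle\bar u_k,\xi_k\rangle=0$ and $\sum_k\bar n_k=1$. As $R\to\infty$, (4) gives $\bar u_k-\bar u_{k-1}=\bar n_kv(s_k)+o(1)$. The difference $\bar u_K-\bar u_0$ telescopes, and it tends to zero because $u(t)=o(t)$. The numbers $\langle\bar u_0,\xi_k\rangle$ are bounded and the $\xi_k$ span $V$, so all the averages are bounded. Any limit point satisfies (3).

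Suppose the players in a set $J$ switch together. For $a\in J$, let $h_a(J')$ be the gain of his switch when it comes after those of $J'\subset J\setminus\{a\}$. The advantage of his new strategy is nonpositive before the switch, zero at it, and nonnegative afterwards. By (4), both $h_a(\emptyset)$ and $h_a(J\setminus\{a\})$ are positive. So any order works if $\#J\le2$. If $J=\{a,b,c\}$, then (1) gives
$$h_a(\{b\})+h_a(\{c\})=h_a(\emptyset)+h_a(\{b,c\})>0,$$
and one of the orders $b,a,c$ and $c,a,b$ works.

Finally, if $d\le4$ and four players switch together, the corresponding $u_k$ in our closed orbit annihilates a basis of $V$. This contradicts $u_k\ne0$. □

**6. Two small cases.** In this section walks need not be coherent.

**6.1. The cube.** Let $S=\{0,1\}^3$, and use the coordinates $\tau_a=u_a/v_a(s)$ at the profile $s$, so that $v(s)=(1,1,1)$. After a step by player $a$, use
$$X=\tau_{a+1}-\tau_a,\qquad Y=\tau_a-\tau_{a-1}$$
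as coordinates modulo $v(s)$.

In Jordan's game, a step by player $b$ replaces $\tau_{b+1}$ by $2\tau_b-\tau_{b+1}$ and leaves the other coordinates unchanged. So if a step by $a$ is followed by a step by $a+1$, or by $a-1$, the second step acts on $(X,Y)$ by
$$E_+=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad\text{respectively}\qquad -E_-=-\begin{pmatrix}0&1\\1&1\end{pmatrix}. \tag{5}$$
This is a version of the familiar coding of paths on a trivalent graph by nonnegative matrices (see Fock 1997).

LEMMA 3. *If a walk on the cube has $\operatorname{tr}M=2$ in Jordan's game, its net flow is a multiple, possibly zero, of the circuit around one face.*

PROOF. Cancel cyclically consecutive steps by the same player. This changes neither the trace nor the net flow. If anything remains, $\pm M$ is a product of the matrices $E_+$ and $E_-$.

Both $E_+^2$ and $E_-^2$ have positive entries. If two cyclically consecutive factors agree, then after a change of starting point $\pm M$ is a positive integer matrix of determinant one. Hence $|\operatorname{tr}M|\ge3$. So the factors alternate, which means that two players alternate and the walk circles one face. □

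**6.2. Two rows.** Consider two players $c$ and $b$, with $S_c=\{0,1\}$. For each pair $f$ of strategies of $b$, fix a direction $\xi_f$. Let $\mu_f^i$ be the net flow along $f$ in row $i$.

Let $p\in V_c^*$ take the value 1 on the step from 0 to 1. Consider the linear games
$$v_c(s)=(1+\epsilon\alpha_{s(b)})p,\qquad v_b(s)=\beta^{s(c)}, \tag{6}$$
where the numbers $\alpha_j$ are fixed and distinct, $\epsilon$ is small, and $\beta^0\ne\beta^1$ are elements of $V_b^*$ giving nonzero gains. The plane $W$ spanned by $p$ and $\beta^1-\beta^0$ contains the range of $L$. Each $T_k$ therefore preserves $W$ and has determinant one on it.

LEMMA 4. *If $\operatorname{tr}(D|_W)=2$ for all games (6), then $\mu_f^0\mu_{f'}^1=0$ whenever $f\ne f'$.*

PROOF. At the profile $(i,j)$, define coordinates $(y_0,y_1)$ on $W$ by
$$u=(y_1-y_0)(1+\epsilon\alpha_j)p+y_i(\beta^1-\beta^0).$$
By (2), steps of player $c$ leave these coordinates unchanged. Write $\alpha_f=\langle\alpha,\xi_f\rangle$, $\beta_f^i=\langle\beta^i,\xi_f\rangle$ and $\rho_f=\beta_f^1/\beta_f^0$. Up to $O(\epsilon^2)$, a step in direction $\xi_f$ acts as follows:

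- in row 0, it fixes $y_0$ and adds $\epsilon\alpha_f(\rho_fy_0-y_1)$ to $y_1$;
- in row 1, it fixes $y_1$ and adds $\epsilon\alpha_f(y_1/\rho_f-y_0)$ to $y_0$.

The hypothesis gives $\det(D|_W-I)=0$. Its coefficient of $\epsilon^2$ yields
$$\Big(\sum_f\mu_f^0\alpha_f\rho_f\Big)\Big(\sum_f\mu_f^1\alpha_f/\rho_f\Big)=\Big(\sum_f\mu_f^0\alpha_f\Big)\Big(\sum_f\mu_f^1\alpha_f\Big).$$
Given $f\ne f'$, multiply by $\beta_f^0\beta_{f'}^1$ and evaluate at a general point of $\{\beta_f^0=\beta_{f'}^1=0\}$. What remains is $\mu_f^0\mu_{f'}^1\alpha_f\alpha_{f'}\beta_f^1\beta_{f'}^0=0$. The last four factors are nonzero. □

**7. Walks that satisfy the trace identity.**

**7.1. Merging strategies.** Partition each $S_a$ into classes, obtaining smaller sets $\bar S_a$ and a surjection $V\to\bar V$. We regard $\bar V^*$ as a subspace of $V^*$, and a linear game $\bar v$ on $\bar S$ as a linear game on $S$ with linear part $\bar L$.

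A step is *inner* if it stays within a class, and *outer* otherwise. The outer steps form the *projected walk* in $\bar S$. For an inner step $k$, let $\bar D_k$ be the map (2) of the projected walk in the game $\bar v$, started at the position of $k$.

LEMMA 5. *Let a coherent walk satisfy $\Phi\equiv0$. Let $\mathcal K\ne\emptyset$ be the set of its steps along one inner edge, with mover $a$, and suppose $\#\bar S_a\le2$. For every linear game $\bar v$ on $\bar S$ with nonzero gains, the map*
$$B=\sum_{k\in\mathcal K}(\bar D_k+\bar D_k^{-1}-2I)$$
*of $\bar V^*$ has rank at most one.*

PROOF. Put $\gamma(l,k)=\langle L\xi_l,\xi_k\rangle/g_k$. Expanding (2) gives
$$\operatorname{tr}D=d+\sum_{r\ge1}\ \sum_{k_1<\dots<k_r}\gamma(k_1,k_2)\gamma(k_2,k_3)\cdots\gamma(k_r,k_1). \tag{7}$$
For $\operatorname{tr}D^{-1}$, reverse the order of the indices and replace $\gamma$ by $-\gamma$.

We apply this to the linear game
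$$v(s)=\bar v(s)+\theta w(s)+\epsilon\,\phi(s(a))\,\delta .$$
Here $\delta\in\bar V^*$ has zero $a$-component, and $\phi:S_a\to\mathbb R$ increases by 1 along the chosen edge. The game $w\in\mathcal A$ has nonzero gains, and $w_b$ is constant for every $b\ne a$. Its linear part $L'$ can thus be any linear map $V/V_a\to V_a^*$.

If $k$ is inner, then $\bar v$ and $\delta$ annihilate $\xi_k$, so
$$\gamma(l,k)=\frac{\langle L'\xi_l,\xi_k\rangle}{\langle w(s_k),\xi_k\rangle}.$$
This is independent of $\theta$ and $\epsilon$, and it vanishes unless $a_k=a\ne a_l$. If $k$ is outer, $\gamma(l,k)$ is regular at $\theta=\epsilon=0$. We may therefore let $\theta\to0$ in the identity $\Phi=0$. After this, for outer $k$, the factor $\gamma(l,k)$ does not involve $w$, and it is $O(\epsilon)$ if $l$ is inner.

Now take the coefficient of $\epsilon$. Terms of (7) with no inner index do not involve $w$. Terms with two or more inner indices are $O(\epsilon^2)$. The terms whose only inner index is $k$, with $a_k=a$, contribute
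$$\frac{\langle\phi,\xi_k\rangle\langle L'y_k^+,\xi_k\rangle}{\langle w(s_k),\xi_k\rangle},\qquad
y_k^+=\sum\frac{\langle\delta,\xi_{l_1}\rangle}{\bar g_{l_1}}\bar\gamma(l_1,l_2)\cdots\bar\gamma(l_{r-1},l_r)\,\xi_{l_r}.$$
The sum is over nonempty sets of outer steps, listed in cyclic order after $k$, and bars refer to $\bar v$. Expanding $\bar D_k$ shows that $\bar Ly_k^+=(\bar D_k-I)\delta$.

The contribution to $\operatorname{tr}D^{-1}$ has the same form with the opposite sign, and with a vector $y_k^-$ satisfying $\bar Ly_k^-=(\bar D_k^{-1}-I)\delta$. Neither vector depends on $w$. Hence
$$\sum_{k\text{ inner},\ a_k=a}\frac{\langle\phi,\xi_k\rangle\langle L'(y_k^++y_k^-),\xi_k\rangle}{\langle w(s_k),\xi_k\rangle}$$
is independent of $w$.

The denominators are linear forms in $w$, and two of them are proportional only for steps along the same edge. By coherence, all $k\in\mathcal K$ have the same $s_k=s$ and $\xi_k=\xi$. Put $y=\sum_{k\in\mathcal K}(y_k^++y_k^-)$. Since there is no pole, $\langle L'y,\xi\rangle$ vanishes on the hyperplane $\langle w(s),\xi\rangle=0$. Every $L'$ occurs on this hyperplane, because a constant can be added to $w_a$. Therefore $y\in V_a$, and
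$$B\delta=\bar Ly\in\bar L\bar V_a .$$

Finally, $B\bar v(s)=0$. Since $\#\bar S_a\le2$ and the gains are nonzero, $\bar v(s)$ and the vectors $\delta$ span $\bar V^*$. So the range of $B$ lies in $\bar L\bar V_a$, which has dimension at most one. □

We use Lemma 5 as follows. Suppose the maps $\bar D_k$, $k\in\mathcal K$, act on a common two-dimensional subspace or quotient with determinant one and common trace $\tau$. By the Cayley–Hamilton theorem, $B$ acts there as $\#\mathcal K\,(\tau-2)I$. Hence $\tau=2$.

**7.2. Classification.** A *move* of player $b$ is an unordered pair of his strategies between which he switches somewhere in the walk. In a coherent walk his moves form a connected graph on $S_b$. A *square* is a set of four profiles in which two players have two strategies each and the other players are fixed.

A coherent walk is *split* if two conditions hold. First, the moves of each player form a tree, so that there are $d$ moves in all. Second, the moves can be grouped in pairs, the two moves of a pair belonging to different players, so that all steps of each pair lie in a single square.

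LEMMA 6. *If $d\ge4$, every coherent walk with $\Phi\equiv0$ is split.*

PROOF. Fix a direction $\xi_f$ for each move $f$. If $f$ belongs to $b$, and $C\subset S_c$ with $c\ne b$, let $\mu_f(C)$ be the net number of steps in direction $\xi_f$ made while $c$ plays in $C$.

A *cut* of player $c$ is a nonempty proper subset of $S_c$. It *separates* a move of $c$ if it contains exactly one of the two strategies. It separates no move of any other player. The cut is *admissible for $b$* if it fails to separate some move that does not belong to $b$. If $m\ge3$, all cuts are admissible.

We have two facts.

(P) *If $C\subset S_c$ is admissible for $b$, then $\mu_f(C)\mu_{f'}(S_c\setminus C)=0$ for distinct moves $f,f'$ of $b$.*

(Q) *If cuts of three different players leave some move unseparated, the net flow projected to the resulting cube is a multiple of a face circuit.*

For (P), keep $S_b$, divide $S_c$ by $C$, and merge all strategies of each other player. Then apply Lemmas 5 and 4. For (Q), divide by the three cuts, merge the rest, and apply Lemmas 5 and 3.

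In what follows, $\lambda_{bc}$ refers to a linear game (1) that makes all $g_k$ positive.

*Claim 1. For every move $f$ of every player $b$, the total $\mu_f(S_c)$, which does not depend on $c\ne b$, is zero.*

Put $\nu_c(i)=\sum_f\mu_f(\{i\})\xi_f$ for $i\in S_c$, the sum being over the moves of $b$. The gains of his steps add up to
$$\sum_{c\ne b}\sum_{i\in S_c}\langle\lambda_{bc}(i),\nu_c(i)\rangle>0.$$
As $\sum_i\nu_c(i)=0$, some player $c$ has two strategies $i$ with $\nu_c(i)\ne0$. For at least one of them, $\{i\}$ is admissible. Indeed, if $m=2$ then $c$ has at least two moves, and two different strategies cannot both belong to all of them.

For this $i$, neither $f\mapsto\mu_f(\{i\})$ nor $f\mapsto\mu_f(S_c\setminus\{i\})$ is identically zero. By (P), both are supported on the same single move. Since $\sum_f\mu_f(S_c)\xi_f=0$, the claim follows.

Consequently (P) now reads $\mu_f(C)\mu_{f'}(C)=0$. Say that $f$ *depends on* $c$ if $\mu_f(C)\ne0$ for some $C\subset S_c$. Adding the positive gains of the steps of $f$ shows that every move depends on some player.

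*Claim 2. If two distinct moves $f,f'$ of $b$ depend on $c$, then $m=2$ and the moves of $c$ form a path on three strategies.*

Let $n=\#S_c$. We use the standard fact that a polynomial of degree at most $j$, not identically zero on $\{0,1\}^n$, is nonzero at $2^{n-j}$ or more of these points. Each of $\mu_f$ and $\mu_{f'}$ is nonzero on at least half of the subsets of $S_c$, and both vanish on the empty set. So their product is not identically zero, and it is nonzero on at least $2^{n-2}$ subsets.

These subsets are inadmissible cuts. Thus $m=2$, and each of them separates all moves of $c$. A connected graph has such cuts only if it is bipartite, and then it has exactly two. As $n\ge3$, we get $n=3$, and the graph is a path. This proves the claim.

*Two players.* Each player has at least two moves, so by Claim 2 both graphs are paths 1–2–3. The row cuts $\{1\}$ and $\{3\}$ are admissible, so each of rows 1 and 3 carries at most one column move. By Claim 1, each column move is used in at least two rows. After relabeling, column move $\{1,2\}$ is therefore used exactly in rows 1 and 2, and column move $\{2,3\}$ exactly in rows 2 and 3.

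The profiles $(1,3)$ and $(3,1)$ each have at most one used edge, so they are not visited. The walk lies in the two squares $\{1,2\}^2$ and $\{2,3\}^2$, and it is split.

*Three or more players.* By Claim 2, at most one move of $b$ depends on $c$. Call it $f_{bc}$ if it exists. Telescoping $s_k(b)\otimes s_k(c)$ around the walk gives
$$\sum_{a_k=b}\xi_k\otimes s_k(c)=-\sum_{a_k=c}s_k(b)\otimes\xi_k. \tag{8}$$
The left side is $\xi_{f_{bc}}$ tensored with a nonzero vector if $f_{bc}$ exists, and is zero otherwise. The same holds on the right with $f_{cb}$. Thus $f_{bc}$ exists if and only if $f_{cb}$ does. In that case we call $b$ and $c$ *linked*, and (8) is a nonzero multiple of $\xi_{f_{bc}}\otimes\xi_{f_{cb}}$. Every move of $b$ is some $f_{bc}$.

Pairing (8) with the indicators of a cut of $b$ and a cut of $c$ gives the *winding number* of the two cuts. It is nonzero exactly when the players are linked and the cuts separate $f_{bc}$ and $f_{cb}$. A face circuit of a cube has nonzero winding number exactly for the two players who move in it.

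*Case I: some player $b$ is linked to two others, $c$ and $c'$.* Take any cuts of these three players that separate $f_{bc}$, $f_{bc'}$, $f_{cb}$ and $f_{c'b}$. Two winding numbers are nonzero, so by (Q) the cuts separate every move. Hence $m=3$, and each player has at most two moves.

If $c$ had two moves, his cut could be chosen to separate $f_{cb}$ only. So $c$ has two strategies, and likewise $c'$. As $d\ge4$, we may write $S_b=\{1,2,3\}$, with $f_{bc}=\{1,2\}$ and $f_{bc'}=\{2,3\}$.

Apply (Q) with the cut $\{3\}$. The face belongs to $b$ and $c'$, so $c$ never switches when $s(b)=3$. Next apply it with the cut $\{1\}$. The face belongs to $b$ and $c$ and lies at some level $s(c')=\ell$. It follows that all steps of $f_{bc}$ and $f_{cb}$ lie in the square $\{1,2\}\times S_c\times\{\ell\}$. The other pair is treated symmetrically, so the walk is split.

*Case II: each player is linked to exactly one other.* Then each has one move and two strategies, and $m=d\ge4$. So (Q) applies to every triple of players.

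Let $b$ and $c$ be linked, and let $h$ be a third player. The flow projected to these three players circles a face of $b$ and $c$ at some level $s(h)=\ell_h$. Let $J$ be the set of steps of $b$ with $s_k(h)\ne\ell_h$. We claim that
$$\sum_{k\in J,\ s_k(h')=i}\xi_k=0\qquad\text{for all }h'\ne b\text{ and }i\in S_{h'}.$$
For $h'=c$ and $h'=h$, this follows from the projection just described. For any other $h'$, project to $b,h,h'$. Since $b$ is linked to neither of the other two, his net flow in that cube is zero.

By (1), the gains in $J$ add up to zero, so $J$ is empty. The same holds for $c$, with the same level $\ell_h$. Thus all steps of $b$ and $c$ lie in one square, and the walk is split. □

**7.3. Split walks.**

LEMMA 7. *For each split walk with $d\ge4$, there is a nonzero rational function on $\mathcal A$ that vanishes whenever $L$ is invertible and the walk has a closed orbit.*

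PROOF. The directions $\xi_h$ of the moves form a basis of $V$. Form the incidence graph of the squares and their corners. It is connected. It has no cycle, since different squares span independent planes. So some square, with moves $e$ and $f$, meets the others in a single corner $o$.

Orient $e$ and $f$ away from $o$. Write $x^*-o=\sum_hz_h\xi_h$ and $L_{eh}=\langle L\xi_h,\xi_e\rangle$.

By coherence, each departure from $o$ into this square goes once around it. Between the two steps of $e$, the walk visits exactly $o+\xi_e$ and $o+\xi_e+\xi_f$. In a closed orbit the total time at these two profiles is $z_e$, because $\sum_kn_ks_k=x^*$. Let $n^*$ be the total time at the second of them. Since $\langle u,\xi_e\rangle$ vanishes at both steps of $e$, summing over the departures gives
$$z_e\langle v(o),\xi_e\rangle+n^*L_{ef}=0.$$
The same holds with $e$ and $f$ exchanged. Eliminating $n^*$ and using $v(o)=-L(x^*-o)$, we obtain
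$$L_{fe}z_e\sum_hL_{eh}z_h-L_{ef}z_f\sum_hL_{fh}z_h=0.$$
Take a third move $h$. As $e$ and $f$ belong to different players, at least one of $L_{eh}$ and $L_{fh}$ is a free parameter. So the left side is not identically zero. □

**8. Nonconvergence.**

PROOF OF THEOREM 1. Put into $\Gamma_0$ the games with an irregular equilibrium, and those in which some player gets equal payoffs from two strategies against some pure profile. For every support, add the exceptional sets of Lemma 1 for the following functions:

- all gains;
- $\Phi$ and $\det(I-M)$ for every walk, whenever they are not identically zero;
- the functions of Lemma 7.

Two further countable families are added in the proof of (c). Let $G\notin\Gamma_0$.

*Part (b).* By Lemma 2, a convergent eventually cyclic CFP gives a coherent walk with a closed orbit. Thus $\det(I-M)$ vanishes at the linearization of $G$, and hence identically.

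If $d=3$, this says that $\operatorname{tr}M\equiv2$. By Lemma 3 and coherence, the walk lies in one face of the cube, although it uses every strategy. This is a contradiction.

If $d=4$, then $M$ is a 3×3 matrix of determinant one, so $\det(I-M)=-\Phi$. By Lemma 6 the walk is split, and by Lemma 7 it has no closed orbit. This is again a contradiction.

*Part (a).* Call a subset of the affine hull of $\Delta$ *thin* if it lies in a countable union of $C^1$ images of manifolds of dimension $\dim\Delta-2$. There are countably many cycles, so we may fix one. We first find a thin set containing a switching point of every CFP that eventually follows this cycle and converges to $x^*$.

Suppose two players switch simultaneously in the cycle, in directions $\xi$ and $\xi'$. The corresponding points satisfy $\langle\Psi,\xi\rangle=\langle\Psi,\xi'\rangle=0$. Since $L$ is invertible, this defines a manifold of codimension two near $x^*$.

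Otherwise, by Lemma 2, the cycle is a coherent walk with a closed orbit. By (b) we may assume $d\ge5$. Lemmas 6 and 7 then give $\Phi\ne0$ at the linearization. It follows that $M$ has an eigenvalue of modulus greater than one. For if not, $\det M=1$ would put all eigenvalues on the unit circle, and then $\operatorname{tr}M^{-1}=\overline{\operatorname{tr}M}=\operatorname{tr}M$.

Near $x^*$, let $H_k$ be the hypersurface $\langle\Psi,\xi_k\rangle=0$, with $H_0=H_K$. During a run at $s_k$, the state moves on a line towards $s_k$. As the gains are nonzero, the line from $x^*$ to $s_k$ is transversal to both $H_{k-1}$ and $H_k$. Projection along these lines is thus a local diffeomorphism $H_{k-1}\to H_k$ fixing $x^*$.

The composition of these projections is a local diffeomorphism $\mathcal P$ of $H_K$, and it describes all sufficiently late rounds. It preserves $H_K\cap(x^*+V)$, where its derivative at $x^*$ is conjugate by $L$ to $P_K\cdots P_1$ on $\xi_K^\perp$. So its derivative has an eigenvalue of modulus greater than one.

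We now use the center-stable manifold theorem (Shub 1987, Theorem III.7). For a fixed point of a smooth local diffeomorphism, the points whose forward orbits stay in a small enough neighborhood lie in a $C^1$ manifold, whose dimension is the number of eigenvalues of modulus at most one. Here that manifold has positive codimension in $H_K$, so it is thin.

It remains to go back to time 1. Let $Z$ be thin, let $s$ be a pure profile, and let $F$ be the payoff difference between two strategies of one player. We claim that the points $s+\lambda(z-s)$, with $z\in Z$ and $\lambda\in\mathbb R$, at which $F$ vanishes form a thin set. Parametrize a piece of $Z$ by $z(q)$, and put
$$h(q,\lambda)=F\big(s+\lambda(z(q)-s)\big).$$
This is a polynomial in $\lambda$ with $h(q,0)=F(s)\ne0$. Each zero therefore lies in one of the sets $\{\partial_\lambda^jh=0,\ \partial_\lambda^{j+1}h\ne0\}$. These are $C^1$ manifolds of dimension $\dim\Delta-2$, which proves the claim.

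Each switching point is obtained from the next one in this way. Taking the union over all finite initial sequences of play, we find that $x(t_1)$ lies in a fixed thin set. Finally, $x(1)$ lies on a line through $x(t_1)$ and a vertex of $\Delta$. The union of these lines has measure zero.

*Part (c).* We adapt the Poincaré–Bendixson argument to paths with vanishing errors; compare Benaïm and Hirsch (1995) for continuous flows.

Here $S=\{0,1\}^3$ and $V^*=\mathbb R^3$. While $s$ is played, $u(t)$ lies in a closed orthant $O_s$. The orthants divide the unit sphere into eight triangles, with twelve open *sides* and six *corners*.

Consider the exact motion with velocity $v(s)$ in $O_s$, and call its radial projections to the sphere *orbits*. The component $v_a$ has the same nonzero value in two orthants that differ only in the sign of $u_a$. So a unique orbit passes through each point other than a corner. It crosses the sides transversally, each side in one direction only, and we stop it if it reaches a corner.

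We may assume two more generic properties.

(i) *No orbit joins two corners in finitely many crossings.* An orbit leaving the $c$-axis first crosses a side $u_c=0$. It then follows a sequence of steps with no immediate reversal, and it ends at a corner only if $X+Y=0$ after the last step, in the notation of §6.1. For each such sequence this is a rational condition on $v$. In Jordan's game, $(X,Y)$ is a nonzero multiple of $(1,1)$ after the first step. By (5), $X+Y$ never vanishes afterwards. So Lemma 1 applies.

(ii) *No walk without immediate reversals has $M=\pm I$.* This also holds in Jordan's game, since the entries of a nonempty product of $E_+$ and $E_-$ are nonnegative and add up to at least 3.

Suppose now that a CFP converges to $x^*$. All three players switch infinitely often, and at late times $\dot u$ has the signs of $v(s)$, by (4). A late run cannot have $v(s)\in O_s$, for it would never end. It cannot have $v(s)\in-O_s$, for it begins with a coordinate moving away from zero. Also $u(t)\ne0$ at late times, since a run continuing from the origin would have $v(s)\in O_s$.

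Let $\Lambda$ be the limit set of $u(t)/|u(t)|$. It is compact and connected. Let $P\in\Lambda$ be a point other than a corner, approached at times $r_j\to\infty$. By (4) and $u(t)=o(t)$, the rescaled paths
$$\sigma\mapsto u\big(r_j+|u(r_j)|\sigma\big)/|u(r_j)|$$
converge to the exact motion through $P$, forwards and backwards, on every compact interval on which that motion avoids the axes. So the orbit of $P$ lies in $\Lambda$.

This orbit cannot stay in one triangle without reaching a corner, as that requires $v(s)\in\pm O_s$. By (i), it therefore crosses some side twice. Choose successive crossing points $Z_0,\dots,Z_n$ with $Z_0$ and $Z_n$ on the same side and $n\ge1$ minimal. The $n$ sides involved are distinct, and so are the $n$ triangles.

*Claim.* $Z_n=Z_0$.

Suppose instead that $Z_0$ lies, say, to the right of $Z_n$, looking in the direction of crossing. Put $Q_0=Q_n=Z_0$. For $j=1,\dots,n-1$, choose $Q_j$ on the side containing $Z_j$, slightly to the right of the point where the orbit from $Q_{j-1}$ meets that side. If the displacements are small, $Q_n$ also lies to the right of the orbit from $Q_{n-1}$.

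The great-circle arcs $Q_{j-1}Q_j$ form a Jordan curve. In each of its triangles, $v(s)$ points strictly to the left of the plane of the arc. By (4), at late times $u/|u|$ can meet this curve only by crossing it from right to left. So it eventually stays on one side. But the orbit through $Z_0$ lies in $\Lambda$ and has points strictly on both sides. This proves the claim.

Thus every point of $\Lambda$ is a corner or lies on a periodic orbit that avoids the corners and crosses at most twelve sides. Each such orbit corresponds to an eigenvector of the 2×2 matrix $M$ of its walk. By (ii) there are only finitely many of them. Being connected, $\Lambda$ is one corner or one periodic orbit.

If $\Lambda$ is a corner, one player eventually stops switching, which is impossible. If it is a periodic orbit, late play crosses only the sides of that orbit, each in its permitted direction. Play is then eventually cyclic, contrary to (b). □

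**9. Discussion.** The bound $d\ge3$ cannot be lowered, because CFP converges cyclically from an open set in all games near Matching Pennies. The requirement that switching times do not accumulate is needed in (b), by the examples of van Strien and Sparrow (2011).

Split walks do occur, and they explain why a count of unit eigenvalues is not enough.

EXAMPLE 2. *A figure eight.* In a 3×3 game, consider the cycle
$$(2,2),\ (1,2),\ (1,1),\ (2,1),\ (2,2),\ (3,2),\ (3,3),\ (2,3).$$
It is played, for instance, in the following game.

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | −4, 20 | 1, 0 | −1, −19 |
| **2** | 0, −5 | 0, 0 | 0, −5 |
| **3** | −1, −19 | 1, 0 | −4, 20 |

If both players start at $(5,21,10)/36$, the run-lengths in round $r=0,1,\dots$ are $4^r(3,4,1,4,6,8,2,8)/12$.

For any payoffs with nonzero gains, each of the two loops fixes $v(2,2)$ and every $u$ that annihilates its two moves. It therefore fixes a plane in the three-dimensional quotient. Two such planes share a line, so $M$ always has eigenvalue one.

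Let $F$ be the 8×8 run-length matrix that KS attach to this cycle. For generic payoffs, the range of $F-I$ is the four-dimensional space of run-length vectors generated by initial states $u$. On this range $F$ acts as $P_8\cdots P_1$, and on the quotient it acts as the identity. Hence
$$\det(\lambda I-F)=\lambda(\lambda-1)^4\det(\lambda I-M),$$
and the unit root has multiplicity at least five. Lemma 3 of KS asserts that the multiplicity is generically the number of "reversions," which here is four. Lemmas 6 and 7 show that cycles of this kind nevertheless do not generically converge.

We have not determined whether (b) holds for $d\ge5$, or whether a set of positive measure can converge without cycling in a generic game when $d\ge4$. The second question is related to the conjecture of Hofbauer (1994), which links the stability of mixed equilibria to zero-sum structure.
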